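\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,float}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\SL}{\mathcal{S}_L}
\newcommand{\HL}{\mathcal{H}_L}
\newcommand{\K}{\mathcal{K}}

\title{A One-Comparison Proof of the Deep-Row Characterization\\
for Relative Attention Heads}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much argument does it take to decide which tasks a relative attention head carries to longer inputs?
For kernels with a strict unique global maximizer, \citet{han2026} showed that the head transfers exactly
when almost all new rows demand the maximizing offset. We prove their theorem in full from \textbf{one
comparison}, between the score of a row's target and the score of the maximizer. The comparison gives a
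\textbf{two-sided bound} on the alignment score at every length. The characterization and the verdicts on
skip-$k$, copy and reverse are then read off, with no auxiliary lemma, no appeal to a sufficiency theorem,
and no separate mechanism for reverse. The original proof is already elementary, and ours keeps its
underlying observation while discarding the steps around it. An appendix shows that similar comparisons
rule out copy and reverse \textbf{for every relative kernel}, whether or not it has a maximizer.
\end{abstract}

\section{Introduction}

A model length-generalizes if a rule fitted on short sequences stays correct on long ones. Relative
positional encodings such as RoPE \citep{su2024} and ALiBi \citep{press2022} are natural candidates, since
position enters their scores only through the distance from query to key. The main theorem of
\citet[Theorem~2]{han2026} says what this achieves for one causal head that uses position alone and whose
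kernel has a strict global peak. The fraction $\alpha_L$ of correct new rows can tend to $1$ precisely
when the task demands a single offset on a density-one set of rows and some kernel fitting the training
length peaks at that offset. \textbf{Our aim is to prove every clause of this theorem from one comparison
of two scores.}

\paragraph{The argument, in one example.}
Suppose the kernel peaks at offset $5$. A row whose target lies five places back is correct, because
nothing scores as well as that target. A row with any other target loses to the key five places back,
unless it is one of the first five rows and has no such key. So, with an error of at most five rows,
counting the correct rows means counting how often the task asks for offset $5$. Skip-$5$ always asks for
it, a long copy never does, and reverse does so at most once.

\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{A shorter proof.} We prove the characterization and its consequences under the original
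hypotheses, for any treatment of ties, using only the definitions (Theorem~\ref{thm:main}). One kernel
supplies all the examples showing that the hypotheses are needed.
\item \textbf{Bounds without a peak.} Any relative kernel is correct on at most
$1+\log_2\lceil L/2\rceil$ rows of reverse, which is sharp, and its copy score tends to $0$ on average over
lengths (Proposition~\ref{prop:any}). The main proof does not use these bounds.
\end{enumerate}

\noindent\textbf{Organization.} \S\ref{sec:related} credits earlier work and compares the two proofs,
\S\ref{sec:setup} gives the definitions, \S\ref{sec:theory} contains the theorem and its complete proof,
and \S\ref{sec:limits} describes what is not claimed.

\section{Related Work}
\label{sec:related}

\textbf{Fixed offsets.} \citet{barbero2024} construct RoPE heads with diagonal and off-diagonal attention
patterns. \citet[Corollary~1]{singh2026} observe that the best offset of a relative score profile stays
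selected at longer lengths unless a newly available offset scores higher. This is the positive side of the
theorem for fixed-offset tasks.
\textbf{Copy and reverse.} \citet{chowdhury2023} explain informally that reversal is hard for relative
attention because the required distance changes at every step; we use the same property of the task.
\citet{wen2026} prove that one-layer attention with a shift-invariant encoding cannot solve binary copy,
in a different model that includes token embeddings.

\paragraph{Positioning.}
The only earlier proof of the characterization that we know is that of \citet[App.~A.5]{han2026}. The
theorem is theirs, as is the observation that a visible peak wins. Our bound \eqref{eq:bound} is
equivalent to their counting identity once one notices that a row demanding the peak can always see it.
What changes is the route, summarized in Table~\ref{tab:position}. The largest saving concerns reverse.
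Their argument for that task derives incompatible inequalities from two nested windows, and it establishes
failure at the training length $20$. The limit $\alpha_L\to0$ asserted in the theorem is a different
statement, and it needs no comparison between windows.

\begin{table}[H]
\centering\small
\caption{The steps of the two proofs.}
\label{tab:position}
\begin{tabular}{@{}lll@{}}
\toprule
Step & \citet{han2026} & This paper\\
\midrule
Estimating $\alpha_L$ & argmax lemma, then a counting identity & target compared with peak\\
Equivalence & two implications, argued separately & $\alpha_L-p_L(c)\to0$\\
Old rows & handled through their Theorem~1 & no separate step\\
Copy & deep-row argument & no row demands $c$\\
Reverse & nested windows at $L_0=20$ & at most one row demands $c$\\
\bottomrule
\end{tabular}
\end{table}

\section{Setup}
\label{sec:setup}

We work under the assumptions (S1)--(S3) of \citet{han2026}: there is one causal head in one layer,
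success is judged by the masked argmax, and token content does not affect that argmax. Positions are
numbered from $0$.

\paragraph{Tasks.}
At each length $n$, a task specifies a set of \emph{query rows} $i<n$ and a target key
$t_n(i)\in\{0,\dots,i\}$ for each of them. Row $i$ \emph{demands} the offset $\delta_n(i)=i-t_n(i)$. With
$h=\lceil n/2\rceil$, the standard tasks are as follows; prev is skip-$1$.
\begin{center}
\begin{tabular}{lccc}
\toprule
 & skip-$k$ & copy & reverse\\
\midrule
query rows & $k\le i<n$ & $h\le i<n$ & $h\le i<n$\\
$\delta_n(i)$ & $k$ & $h$ & $2i-2h+1$\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{Kernels.}
A \emph{relative kernel} is a function $\kappa:\{0,1,2,\dots\}\to\mathbb{R}$. Row $i$ gives key $j\le i$
the score $\kappa(i-j)$, so it \emph{sees} the offsets $0,\dots,i$. A query row is \emph{correct} if the
offset it demands strictly outscores every other offset it sees, and \emph{wrong} otherwise. A row sees
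finitely many offsets, so a correct row has positive margin. The kernel has \emph{peak} $c=c(\kappa)$ if
$\kappa(c)>\kappa(d)$ for all $d\ne c$, that is, if $c$ is its strict unique global maximizer.

\paragraph{Scores.}
Fix a training length $L_0$ and a family $\K$ of relative kernels. Let $\K_0$ consist of the kernels in
$\K$ that are correct on all query rows at length $L_0$. At length $L>L_0$, the \emph{scored rows} $\SL$
are the query rows in $[L_0,L)$. Whenever $\SL\ne\emptyset$, put
\[
\alpha_L=\frac{\#\{i\in\SL:\ i\text{ is correct}\}}{|\SL|},
\qquad
p_L(d)=\frac{\#\{i\in\SL:\ \delta_L(i)=d\}}{|\SL|}.
\]
For a kernel with peak $c$, the scored rows $i\ge c$ are called \emph{deep}. The others form the set
$\HL=\SL\cap[L_0,c)$, which has at most $\max(c-L_0,0)$ elements at every length.

\section{Theory}
\label{sec:theory}

\paragraph{One comparison behind every clause.}
Parts (a)--(d) below are Theorem~2 of \citet{han2026}, with explicit finite-length bounds in (d).

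\begin{theorem}[Deep-row characterization]
\label{thm:main}
Suppose $|\SL|\to\infty$.
\begin{enumerate}
\item[(a)] A kernel with peak $c$ has $\alpha_L\to1$ if and only if $p_L(c)\to1$.
\item[(b)] Some kernel in $\K_0$ with a peak has $\alpha_L\to1$ if and only if some offset $\delta^*$
satisfies
\[
\text{(i) density: } p_L(\delta^*)\to1,
\qquad
\text{(ii) attainability: } \delta^*=c(\kappa)\text{ for some }\kappa\in\K_0 .
\]
\item[(c)] A kernel with peak $c$ has $\alpha_L=1$ if and only if all deep rows demand $c$ and all rows
of $\HL$ are correct.
\item[(d)] A kernel with peak $c$ is correct on every query row of skip-$c$ at every length. For $L>2c$
it has $\alpha_L=0$ on copy and $\alpha_L\le1/|\SL|$ on reverse, so $\alpha_L\to0$ on both.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\kappa$ have peak $c$. A row that demands $c$ is correct, since $c$ outscores every other offset.
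A row $i\ge c$ that demands another offset is wrong, since it sees $c$. This gives (c) and the claim about
skip-$c$. Counting the scored rows gives
\begin{equation}\label{eq:bound}
0\;\le\;\alpha_L-p_L(c)\;\le\;\frac{|\HL|}{|\SL|}\;\le\;\frac{c}{|\SL|}\;\longrightarrow\;0 .
\end{equation}
This proves (a), and (b) is (a) with both sides quantified by ``for some $\kappa\in\K_0$ with a peak''.
On copy and reverse with $L>2c$, every query row has $i\ge\lceil L/2\rceil>c$, so $\HL=\emptyset$ and
$\alpha_L=p_L(c)$. No copy row demands $c$, as $\lceil L/2\rceil>c$, and at most one reverse row does, as
their demands are distinct.
\end{proof}

\noindent\emph{Ties.} Both row verdicts in the proof come from strict inequalities. The proof is therefore
unchanged if ties are broken by any rule instead of being counted as failures.

\medskip
\noindent\emph{Capacity.} For $L>2c$ the proof shows that every query row of copy is wrong, scored or not.
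A kernel with a peak thus has positive copy error under every length distribution with unbounded support.
This is the capacity corollary of \citet{han2026}.

\medskip
\noindent\emph{Why the hypotheses are needed.} The original statement also says that $\K_0$ cannot be
replaced by $\K$, that the scored set must grow, and that (i) and (ii) do not force $\alpha_L=1$. To see
all three, take $L_0\ge2$, $c=L_0+1$ and $\K=\{\kappa\}$, where
\[
\kappa(c)=2,\qquad \kappa(0)=1,\qquad \kappa(d)=0\ \text{ otherwise}.
\]
A row $i\le L_0$ is correct exactly when it demands $0$, and a row $i>L_0$ exactly when it demands $c$.
The table defines three tasks by their demands, which do not depend on the length. Row $0$ is never
queried.
\begin{center}
\begin{tabular}{ccccccc}
\toprule
task & $1\le i<L_0$ & $i=L_0$ & $i>L_0$ & $\kappa\in\K_0$? & $\alpha_L$ & $p_L(c)$\\
\midrule
A & $1$ & $0$ & $c$ & no & $1$ & $1-1/(L-L_0)$\\
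B & $0$ & $0$ & not queried & yes & $1$ & $0$\\
C & $0$ & $1$ & $c$ & yes & $1-1/(L-L_0)$ & $1-1/(L-L_0)$\\
\bottomrule
\end{tabular}
\end{center}
In task A, the offset $c$ has density one and is attained in $\K$, yet row $1$ is wrong at every length
and $\K_0$ is empty. In task B, the scored set is $\{L_0\}$, and (a) and (b) fail. In task C, (i) and (ii)
hold, yet $\alpha_L<1$ for all $L$. Tasks C and A also attain the bounds $0$ and $|\HL|/|\SL|$ in
\eqref{eq:bound}, respectively.

\section{Limitations}
\label{sec:limits}

(1)~\textbf{Size of the gain.} We shorten a proof that was already elementary. We do not claim a new
reason for the theorem to be true.
(2)~\textbf{The model.} As in the original, the results concern the argmax of one positional head. They do
not address softmax weights, token content, depth, or which kernel training selects.
(3)~\textbf{Old rows.} The score $\alpha_L$ covers new rows only. To infer that a kernel in $\K_0$ is also
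correct on the query rows below $L_0$ at length $L$, one needs those rows to be queried at length $L_0$
with the same targets. Theorem~\ref{thm:main} does not use this inference.

\section{Conclusion}

For a relative kernel with peak $c$, the correct rows are the rows that demand $c$, together with at most
$c$ early rows. The deep-row characterization is the limiting form of this fact, and its verdict on each
standard task is a count of how often the task demands $c$.

\appendix
\section{Kernels without a peak}
\label{app:any}

\citet[App.~A.6]{han2026} exhibit a kernel without a peak that has $\alpha_L=1$ on copy at infinitely many
lengths. The conclusion $\alpha_L\to0$ for copy therefore needs some hypothesis on the kernel. Ruling out
$\alpha_L\to1$ needs none. In this appendix ties count as failures, as in \S\ref{sec:setup}. Part (b)
below applies the nested-window comparison of \citet{han2026} to every pair of correct rows.

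\begin{proposition}[Arbitrary relative kernels]
\label{prop:any}
Let $\kappa$ be any relative kernel.
\begin{enumerate}
\item[(a)] If $|\SL|\to\infty$ and $p_L(\delta^*)\to1$, then $\alpha_L\to1$ when $\delta^*$ is a peak of
$\kappa$, and $\alpha_L\to0$ otherwise.
\item[(b)] On reverse at length $L$, at most $1+\log_2\lceil L/2\rceil$ query rows are correct, so
$\alpha_L\to0$. For each $L=2^m$ with $m\ge1$, some kernel attains this number.
\item[(c)] On copy, $\sum_{L=2M}^{4M-1}\alpha_L\le6$ for every integer $M\ge L_0$. In particular
$\liminf_L\alpha_L=0$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) The first case is Theorem~\ref{thm:main}(a). In the second, some $d\ne\delta^*$ has
$\kappa(d)\ge\kappa(\delta^*)$. Every row $i\ge d$ that demands $\delta^*$ is then wrong, so
$\alpha_L\le1-p_L(\delta^*)+d/|\SL|\to0$.

(b) Put $h=\lceil L/2\rceil$, and let $i<i'$ be correct rows, with demands $d<d'$. Row $i'$ sees $d$, so
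$\kappa(d')>\kappa(d)$. Since row $i$ is correct, it cannot see $d'$. Hence $2i'-2h+1\ge i+1$, that is,
\[
2h-i'\le\tfrac12(2h-i).
\]
The quantity $2h-i$ lies in $[1,h]$ and at least halves from each correct row to the next. So there are at
most $1+\log_2h$ correct rows, while $|\SL|=\lfloor L/2\rfloor$ once $h\ge L_0$.

For $L=2^m$, take the rows $i_k=L-2^{m-k}$ for $1\le k\le m$. Their demands $d_k=2i_k-L+1$ are increasing
and satisfy $d_{k+1}=i_k+1$. Set $\kappa(d_k)=k$ and $\kappa=0$ elsewhere. Row $i_k$ sees $d_1,\dots,d_k$
and no later $d_\ell$, so all $m=1+\log_2h$ of these rows are correct.

(c) For $2M\le L<4M$, the set $\SL$ lies in $[M,4M)$ and has at least $M$ elements. A given row is correct
for at most one demanded offset, and copy demands each offset at no more than two lengths. Over these
lengths there are therefore at most $6M$ pairs consisting of a length and a correct scored row. Each pair
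contributes at most $1/M$ to the sum.
\end{proof}

\end{document}
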